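\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1:}}

\title{Conjugate gradient complexity of the Newton step in entropic martingale optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

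\begin{document}
\maketitle

\begin{abstract}
We count the conjugate gradient iterations in one step of De March's implied Newton method for entropic martingale optimal transport, as the regularization $\eps$ tends to $0$. We assume that the cost has bounded second derivatives, that the first marginal is finitely supported, that the second is comparable to the Lebesgue measure of a $d$-dimensional cube down to the scale $\eps$, and that the convex order holds with a fixed margin. We prove that the $j$-th nonzero eigenvalue of the normalized Hessian at the optimum is at least a constant times $\min(1,\eps j^{2/d})^3$. Conversely, for one fixed smooth cost, we construct first marginals depending on $\eps$ whose Hessians have approximately prescribed small eigenvalues. It follows that the worst-case number of iterations needed to halve the error, in exact arithmetic, is of order $\eps^{-\min(d,3)/2}$, up to a logarithmic factor when $d\le3$. The lower bound holds for every Krylov method and, on fine grids, also under preconditioning by the diagonal of the Hessian.
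\end{abstract}

\section{Introduction}

Martingale optimal transport computes the largest price of an exotic option that is compatible with given marginal laws of the underlying assets, see Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP} and Galichon, Henry-Labord\`ere \& Touzi \cite{GHT}. After discretization it is a very large linear program. A common remedy is to add an entropy term with a small weight $\eps$ and to solve the resulting smooth dual problem. Guo \& Ob{\l}\'oj \cite{GO} do this on the line with a version of Sinkhorn's algorithm.

De March \cite{DM} proposed a second order method that applies in any dimension $d$. He eliminates the multipliers of the first marginal and of the martingale constraint, applies Newton's method to the remaining potential, and computes each Newton direction by diagonally preconditioned conjugate gradients. He reports that the conjugate gradient iterations are the expensive part of this method, and that the conditioning deteriorates as $\eps$ decreases. He gives no bound in terms of $\eps$ on their number. Our purpose is to find out how good such a bound can be.

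Later convergence results for the martingale problem mostly concern Sinkhorn-type schemes. Linear convergence was proved by Chen, Conforti, Ren \& Wang \cite{CCRW} on the line, and by Kazeykina, Ren \& Wang \cite{KRW} and Bifronte, Ley \& Sylvestre \cite{BLS} in any dimension. Like Theorem 5.15 of \cite{DM}, these works control the curvature of the dual problem through a uniform bound on the logarithm of the Gibbs density, which leads to constants that are exponential in $1/\eps$. Tang et al.\ \cite{TSRXY} develop sparse Newton iterations for martingale-type constraints.

In classical transport, Newton methods with conjugate gradients appear in Brauer, Clason, Lorenz \& Wirth \cite{BCLW} and Kemertas, Farahmand \& Jepson \cite{KFJ}. Chhaibi, Gratton \& Vaiter \cite{CGV} stress the role of the small eigenvalues of the Hessian. The results closest to ours are those of Delalande \cite{De} and Chizat, Delalande \& Va\v{s}kevi\v{c}ius \cite{CDV}. For smooth costs, compact supports and one density bounded above and below on a convex body, their estimates give a condition number $O(1/\eps)$. In that setting $O(\eps^{-1/2})$ conjugate gradient iterations halve the error, whatever the dimension.

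We show that the martingale constraint changes this exponent and makes it depend on $d$. We consider costs with bounded second derivatives, a finitely supported first marginal, a second marginal comparable to the Lebesgue measure of a cube down to the scale $\eps$, and a fixed margin in the convex order (Assumption \ref{ass}). For the Hessian at the optimum, the worst-case number of iterations that halve the error obeys the following bounds, up to constants that do not depend on the number of points of the marginals.
\[
\begin{array}{l|cccc}
 & d=1 & d=2 & d=3 & d\ge4\\ \hline
\mbox{upper bound} & \eps^{-1/2} & \eps^{-1} & \eps^{-3/2} & \eps^{-3/2}\\
\mbox{lower bound} & (\eps\ln\frac1\eps)^{-1/2} & (\eps\ln\frac1\eps)^{-1} & (\eps\ln\frac1\eps)^{-3/2} & \eps^{-3/2}
\end{array}
\]
The worst case is taken over the data and the right-hand side, and arithmetic is exact. The lower bounds use one fixed smooth cost, a uniform second marginal, and a first marginal that depends on $\eps$.

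This table cannot be read off the condition number, whose worst-case order is $\eps^{-3}$ in every dimension. It depends on how many small eigenvalues can coexist. We prove that the $j$-th one is at least of order $\min(1,\eps j^{2/d})^3$. We also prove an inverse spectral theorem, in which an eigenvalue $t$ is created in a region of diameter about $\sqrt\eps\,t^{-1/6}$. The lower bounds are obtained by packing such regions into the cube until the spectrum contains, approximately, a full set of Chebyshev nodes.

Several tools are borrowed. The use of Pr\'ekopa's theorem for entropic potentials comes from \cite{De,CDV}. The polyhedral approximation of a convex function goes back to Dudley \cite{Du}, and we obtain it through Minty's parametrization, which Carlier, Pegon \& Tamanini \cite{CPT} used in entropic transport. Polynomials that annihilate isolated eigenvalues \cite{AL} and lower bounds from Chebyshev spectra \cite{Ne} are classical in numerical linear algebra.

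Section \ref{sect:prelim} sets up the problem and Section \ref{sect:algo} describes the algorithms. The results are stated in Section \ref{sect:rates} and proved in Section \ref{sect:proofs}.

\bigskip
\noindent{\bf Notation}\quad We write $\Lambda:=[-1,1]^d$. Cubes are parallel to the axes, $B_r(y)$ is a closed Euclidean ball, $B_r:=B_r(0)$, and $|Q|$ is the volume of $Q$. The space of affine functions on $\R^d$ is $\Aff$, and $\nu[f]:=\int f\,d\nu$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. They depend only on $d$ and on the parameter $\delta$ below. Throughout, $0<\eps\le\eps_0$, where $\eps_0$ is a sufficiently small constant of the same kind.

\section{Preliminaries}\label{sect:prelim}

Let $\mu=\sum_{x\in\Xc}\mu_x\delta_x$ be a probability measure with finite support $\Xc$, and let $\nu$ be a probability measure on $\Lambda$. The set $\Mc(\mu,\nu)$ consists of the laws of pairs $(X,Y)$ with marginals $\mu,\nu$ and $\mathbb E[Y|X]=X$. By Strassen's theorem \cite{St}, it is nonempty exactly when $\mu[g]\le\nu[g]$ for all convex $g:\R^d\to\R$. The entropic problem is to maximize $\P[c]-\eps\,\mathrm{KL}(\P|\mu\otimes\nu)$ over $\Mc(\mu,\nu)$. Its dual is the minimization of the convex function
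\[
V_\eps(\varphi,\psi,h):=\mu[\varphi]+\nu[\psi]+\eps\int e^{-\Delta/\eps}\,d(\mu\otimes\nu),
\]
where $\varphi\in\R^\Xc$, $h\in(\R^d)^\Xc$, $\psi\in L^\infty(\nu)$, and
\[
\Delta(x,y):=\varphi(x)+\psi(y)+h(x)\cdot(y-x)-c(x,y).
\]
For discrete $\nu$, the counting reference measure used in \cite{DM} gives the same function up to a translation of $(\varphi,\psi)$ and an additive constant.

\begin{Assumption}\label{ass}
For a fixed $\delta\in(0,1)$:

\noindent{\rm (i)} $\delta|Q|\le\nu(Q)\le|Q|/\delta$ for every open or closed cube $Q\subset\Lambda$ of side at least $\eps$.

\noindent{\rm (ii)} Some $\P_0\in\Mc(\mu,\nu)$ satisfies $\P_0\ge\delta\,\mu\otimes\nu$.

\noindent{\rm (iii)} For $x\in\Xc$, the function $c(x,\cdot)$ is $C^2$ on $\Lambda$, with $-I_d\le\partial_y^2c\le I_d$.
\end{Assumption}

Condition (ii) is a quantitative form of the positivity of $\P_0$ that is needed in Theorem 5.15 of \cite{DM}. We call $\nu$ \emph{uniform} if it is the normalized Lebesgue measure of $\Lambda$, or the uniform measure on the centers of its $N^d$ congruent subcubes with mesh $2/N\le\eps/2$. Uniform measures are centered and satisfy (i) with $\delta=4^{-d}$.

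The first order conditions of $V_\eps$ say that $\P_\eps:=e^{-\Delta/\eps}\mu\otimes\nu$ belongs to $\Mc(\mu,\nu)$. Writing $\P_\eps(\{x\}\times dy)=p_x(y)\nu(dy)$, they take the form
\begin{equation}\label{eq:foc}
\begin{gathered}
p_x=\frac{w_x}{\sum_{x'}w_{x'}},\qquad \eps\ln w_x-c(x,\cdot)\in\Aff,\\
\int p_x\,d\nu=\mu_x,\qquad\int(y-x)p_x(y)\,\nu(dy)=0.
\end{gathered}
\end{equation}
They are sufficient because $V_\eps$ is convex. They determine $\P_\eps$ because the exponential is strictly convex.

\begin{Proposition}\label{prop:dual}
Under Assumption \ref{ass}, $V_\eps$ has a minimizer $(\varphi_\eps,\psi_\eps,h_\eps)$. Moreover $p_x=e^{v_x-G}$ with $G:=\ln\sum_xe^{v_x}$, where the $v_x$ are convex $C^2$ functions on $\Lambda$ and $|\nabla v_x|\le C/\eps$.
\end{Proposition}

Attainment and bounds of this type are known, see Carlier, Malamut \& Sylvestre \cite{CMS} and \cite{KRW,BLS}. We give a proof in Subsection \ref{sub:dual} because we need the constant to depend only on $d$ and $\delta$.

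\section{Algorithms}\label{sect:algo}

\subsection{The implied Newton method}

The method of \cite[Subsection 3.3.5]{DM} minimizes $\widetilde V_\eps(\psi):=\min_{\varphi,h}V_\eps(\varphi,\psi,h)$. Each step solves, approximately, the linear system $D^2\widetilde V_\eps(\psi)f=\nabla\widetilde V_\eps(\psi)$.

The Hessian of a partial minimum is the partial minimum of the Hessian, and a variation of $(\varphi(x),h(x))$ adds an arbitrary affine function to $\Delta(x,\cdot)$. Therefore
\begin{equation}\label{eq:form}
\eps D^2\widetilde V_\eps(\psi_\eps)[f,f]=\Ec(f):=\sum_{x\in\Xc}\min_{a\in\Aff}\int(f-a)^2p_x\,d\nu=\langle f,Hf\rangle.
\end{equation}
Here $H:=I-\sum_xp_x\Pi_x$, and $\Pi_x$ is the orthogonal projection of $L^2(p_x\nu)$ onto $\Aff$. We have $0\le H\le I$, the kernel of $H$ is $\Aff$, and $I-H$ has rank at most $(d+1)|\Xc|$. Let
\[
0<\lambda_1\le\lambda_2\le\dots\le1
\]
be the nonzero eigenvalues of $H$, repeated according to multiplicity.

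For discrete $\nu$, the Hessian matrix is $A=\eps^{-1}\diag(\nu)H$. Working with $H$ thus means preconditioning by $\diag(\nu)$, which on a uniform grid is the same as not preconditioning. The preconditioner $\diag(A)$ of \cite[Subsection 4.2.1]{DM} is treated in Corollary \ref{cor:jacobi}.

\begin{Remark}
Formula \eqref{eq:form} is the exact Schur complement of \cite[Proposition 3.2]{DM}. The coordinate formula displayed after that proposition keeps only the diagonal of the conditional covariance of $Y$ given $X$, so it differs from \eqref{eq:form} in general when $d\ge2$. We use the exact Hessian, without the optional penalization of \cite[Subsection 4.3]{DM}.
\end{Remark}

\subsection{Conjugate gradients and Krylov methods}

Consider a system $Hf=b$ with $b\perp\Aff$. A \emph{Krylov method} is any rule that chooses its $n$-th iterate $f_n$ in the span of $b,Hb,\dots,H^{n-1}b$. The conjugate gradient algorithm started from $0$ is the Krylov method that minimizes $\Ec(f-f_n)$. For $0<\tau<1$ we set
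\[
k_\eps(\tau):=\min\big\{\deg q:\ q\mbox{ polynomial},\ q(0)=1,\ |q(\lambda_j)|\le\tau\mbox{ for all }j\big\}.
\]
The following interpretation is classical, see Greenbaum \cite{Gr}.

\begin{Lemma}\label{lem:krylov}
In the worst case over $b$, conjugate gradients need exactly $k_\eps(\tau)$ iterations to reach $\Ec(f-f_n)\le\tau^2\Ec(f)$, and the best Krylov method needs exactly $k_\eps(\tau)$ iterations to reach $\|b-Hf_n\|\le\tau\|b\|$.
\end{Lemma}

\begin{proof}
We have $f-f_n=q(H)f$, where $q$ ranges over the polynomials of degree at most $n$ with $q(0)=1$. Both squared relative errors have the form $\sum_\lambda\pi_\lambda q(\lambda)^2$. As $b$ varies, $\pi$ ranges over all probability vectors on the finite set of distinct nonzero eigenvalues. This expression is linear in $\pi$ and convex in $q$, so the minimax theorem gives
\begin{equation}\label{eq:minimax}
\max_\pi\min_q\sum_\lambda\pi_\lambda q(\lambda)^2=\min_q\max_\lambda q(\lambda)^2.
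\end{equation}
Both statements follow.
\end{proof}

\section{Convergence rates}\label{sect:rates}

\subsection{Spectrum of the implied Hessian}

\begin{Theorem}\label{thm:spectrum}
Let Assumption \ref{ass} hold.

\noindent{\rm (i)} For each $r\in[\sqrt\eps,1]$ there is a subspace $W_r\subset L^2(\nu)$ of dimension at most $Cr^{-d}$ such that
\[
\dist(f,W_r)^2\le C\,(r^2/\eps)^3\,\Ec(f)\qquad\mbox{for all }f\in L^2(\nu).
\]
{\rm (ii)} For all $j$, we have $\lambda_j\ge\kappa\min\big(1,\eps j^{2/d}\big)^3$.
\end{Theorem}

Theorem \ref{thm:spectrum} is proved in Subsections \ref{sub:cubic} and \ref{sub:spectrum}.

For the converse, fix a smooth function $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/5,\infty)$, and let
\[
c_*(x,y):=-\tfrac12\chi(x_1)|y|^2.
\]

\begin{Theorem}\label{thm:inverse}
There are $\delta_0,\kappa_0\in(0,1)$, depending only on $d$, with the following property. Let $\nu$ be uniform, and let $t_1,\dots,t_m\in(0,1/2]$ satisfy
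\begin{equation}\label{eq:budget}
\sum_{i=1}^m\max\Big(t_i^{-1/3},\ln\frac1\eps\Big)^{d/2}\le\kappa_0\,\eps^{-d/2}.
\end{equation}
Then there is a measure $\mu$ with $4d(d+2)m+1$ atoms such that $(\mu,\nu,c_*)$ satisfies Assumption \ref{ass} with $\delta=\delta_0$, and such that $|\lambda_{j_i}-t_i|\le\eps^4$ for some distinct indices $j_1,\dots,j_m$.
\end{Theorem}

The construction occupies Subsection \ref{sub:inverse}.

\begin{Corollary}
Let $\nu$ be uniform and $1\le j\le\kappa_0(\eps\ln\frac1\eps)^{-d/2}$. Then $\lambda_j\le C(\eps j^{2/d})^3$ for some $\mu$ such that $(\mu,\nu,c_*)$ satisfies Assumption \ref{ass} with $\delta=\delta_0$. Thus Theorem \ref{thm:spectrum}~{\rm(ii)} is sharp for each such $j$.
\end{Corollary}

\begin{proof}
Apply Theorem \ref{thm:inverse} to $j$ copies of $t=\eps^3(j/\kappa_0)^{6/d}$.
\end{proof}

\subsection{Number of conjugate gradient iterations}

Our main result uses the notation
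\[
n_\eps:=\Big(\eps\ln\frac1\eps\Big)^{-d/2}\quad\mbox{if }d\le3,\qquad n_\eps:=\eps^{-3/2}\quad\mbox{if }d\ge4.
\]

\begin{Theorem}\label{thm:cg}
{\rm (i)} Under Assumption \ref{ass}, for all $0<\tau\le1/2$,
\[
k_\eps(\tau)\le C\min\Big(\eps^{-d/2}+\ln\frac1\tau,\ \eps^{-3/2}\ln\frac1\tau\Big).
\]
{\rm (ii)} For every uniform $\nu$ there is a measure $\mu$, depending on $\eps$ and with at most $Cn_\eps$ atoms, such that $(\mu,\nu,c_*)$ satisfies Assumption \ref{ass} with $\delta=\delta_0$ and
\[
k_\eps(1/2)\ge\kappa\,n_\eps.
\]
\end{Theorem}

The next statement transfers these bounds to the preconditioner of \cite{DM}. It also shows that the difficult right-hand sides occur as gradients, arbitrarily close to the optimum.

\begin{Corollary}\label{cor:jacobi}
Let $\nu$ be uniform on a grid of mesh at most $\eps^2$.

\noindent{\rm (i)} Theorem \ref{thm:cg} remains true when $k_\eps$ is defined from the nonzero eigenvalues of $\diag(A)^{-1}A$.

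\noindent{\rm (ii)} For the data of Theorem \ref{thm:cg}~{\rm(ii)}, every neighborhood of $\psi_\eps$ contains a point $\psi$ with the following property. The conjugate gradient iterates $f_n$ for the Newton system at $\psi$, started from $0$ and preconditioned by the diagonal of $D^2\widetilde V_\eps(\psi)$, satisfy
\[
\big|D^2\widetilde V_\eps(\psi)f_n-\nabla\widetilde V_\eps(\psi)\big|>\tfrac12\big|\nabla\widetilde V_\eps(\psi)\big|\qquad\mbox{for all }n\le\kappa\,n_\eps.
\]
\end{Corollary}

Both results are established in Subsection \ref{sub:cg}.

\begin{Remark}
Since $I-H$ has rank at most $(d+1)|\Xc|$, we always have $k_\eps(\tau)\le(d+1)|\Xc|+1$. A finitely supported $\mu$ must therefore depend on $\eps$ in any lower bound that diverges. In our examples, halving the error already takes a fixed fraction of the iterations that solve the system exactly. We do not claim that the numerical examples of \cite{DM} are worst cases, and we do not know whether the logarithm in $n_\eps$ is needed.
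\end{Remark}

\subsection{Coarse correction}

Theorem \ref{thm:spectrum} also indicates how to leave the class of methods covered by the lower bound.

\begin{Corollary}
Let Assumption \ref{ass} hold. To solve $Hf=b$, alternate an exact minimization of the energy of the error along $W_{\sqrt\eps}$ with the step $f_n\mapsto f_n+b-Hf_n$. Each cycle multiplies the energy of the error by at most $1-\kappa$.
\end{Corollary}

\begin{proof}
After the first half of a cycle, the error $u$ satisfies $Hu\perp W_{\sqrt\eps}$. Hence
\[
\Ec(u)\le\|Hu\|\,\dist(u,W_{\sqrt\eps})\le C\|Hu\|\,\Ec(u)^{1/2}.
\]
As $0\le H\le I$, we get $\Ec(u-Hu)\le\Ec(u)-\|Hu\|^2\le(1-\kappa)\Ec(u)$.
\end{proof}

This counts cycles only. Each cycle includes a linear system of dimension $O(\eps^{-d/2})$, however fine the grid.

\section{Proofs of the results}\label{sect:proofs}

\subsection{Bound on the dual optimizer}\label{sub:dual}

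\begin{proof}[Proof of Proposition \ref{prop:dual}]
Subtracting from $c(x,\cdot)$ its first order Taylor polynomial at $0$ translates $(\varphi,h)$ and changes $V_\eps$ by a constant. We may thus assume $|c|,|\partial_yc|\le d$.

Let $\bar y$ be the mean of $\nu$. Assumption \ref{ass} (i), applied to $[0,1]^d$ and $[-1,0]^d$, gives $\bar y\in(1-\delta)\Lambda$. Write $\P_0=\delta\mu\otimes\nu+(1-\delta)\P_1$, where $\P_1$ has marginals $\mu,\nu$. Each $x\in\Xc$ equals $\delta\bar y+(1-\delta)x'$, with $x'$ the mean of the kernel of $\P_1$ at $x$. Hence $\Xc\subset(1-3\rho)\Lambda$ with $\rho:=\delta^2/3$. By Jensen's inequality,
\begin{equation}\label{eq:margin}
\mu[g]\le(1-\delta)\nu[g]\qquad\mbox{for convex $g$ with }g(\bar y)=0.
\end{equation}

Take any triple with $V_\eps\le V_\eps(d,0,0)\le d+1$. We modify it without increasing $V_\eps$. First minimize in $\psi$. This gives $\psi=g-|y|^2/2$, where $g:=\eps\ln\sum_xe^{v_x}$ and
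\[
v_x(y):=\ln\mu_x+\frac{c(x,y)+|y|^2/2-\varphi(x)-h(x)\cdot(y-x)}{\eps}.
\]
The $v_x$ are convex, and so is $g$. For $a\in\Aff$, the value of $V_\eps$ is the same at $(\varphi-a,\psi+a,h-\nabla a)$ as at $(\varphi,\psi,h)$. So we may arrange that $g\ge0=g(\bar y)$. Then minimize in $(\varphi,h)$. For a given $h$ the best $\varphi$ is
\begin{equation}\label{eq:phi}
\varphi(x)=\eps\ln\int e^{(c(x,y)-\psi(y)-h(x)\cdot(y-x))/\eps}\,\nu(dy),
\end{equation}
and the best $h(x)$ minimizes this expression.

Let $\Gamma:=\nu[g]$. If $z\in(1-\rho)\Lambda$, then $g\ge g(z)$ on one of the cubes of side $\rho$ with vertex $z$. Thus $g\le C\Gamma$ on $(1-\rho)\Lambda$, and $g$ is $C\Gamma$-Lipschitz on $(1-2\rho)\Lambda$. For $\eps\le r\le\rho/2$, restrict the integral \eqref{eq:phi} to a cube of side $r$ on which $r\le|y_l-x_l|\le2r$ and $h_l(x)(y_l-x_l)\le0$ for all $l$. Since $\eps\ln(\delta r^d)\ge-C$, we obtain
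\begin{equation}\label{eq:coercive}
\varphi(x)\ge r|h(x)|-g(x)-Cr\Gamma-C.
\end{equation}
In particular the best $h(x)$ exists. Comparison with $h(x)=0$ then gives $\varphi(x)\le C$.

By \eqref{eq:margin} and \eqref{eq:coercive}, we have $d+1\ge\mu[\varphi]+\nu[\psi]\ge(\delta-Cr)\Gamma-C$. Choosing for $r$ a small constant yields $\Gamma\le C$, and \eqref{eq:coercive} yields $|\varphi|,|h|\le C$. The continuous function $(\varphi,h)\mapsto\min_\psi V_\eps$ therefore attains its infimum in this compact set. The corresponding $v_x$ have the required properties.
\end{proof}

\subsection{A cubic Poincar\'e inequality}\label{sub:cubic}

The constant in the next lemma does not depend on the shape of $K$ or on the gradients of the $v_x$. This will allow us to use it on the cells of an arbitrary convex partition.

\begin{Lemma}\label{lem:cubic}
Let $K\subset\R^d$ be compact and convex with nonempty interior, and let $(v_x)$ be a finite family of convex $C^1$ functions on $K$. Set $G:=\ln\sum_xe^{v_x}$ and $p_x:=e^{v_x-G}$. Assume that $0\le G-a_*\le M$ on $K$ for some $a_*\in\Aff$ and $M\ge1$. Then for all $f\in L^2(K)$ and all $a_x\in\Aff$,
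\[
\min_{a\in\Aff}\int_K(f-a)^2\,dy\le CM^3\sum_x\int_K(f-a_x)^2p_x\,dy,
\]
where $C$ depends only on $d$.
\end{Lemma}

\begin{proof}
Subtracting $a_*$ from every $v_x$, we assume $0\le G\le M$. The statement is invariant under affine changes of variables, so by John's theorem we assume $B_1\subset K\subset B_d$. The function $D(y):=\dist(y,\partial K)$ is concave on $K$, and convexity of $G$ gives $|\nabla G|\le M/D$. Put $b_x:=\nabla a_x$, $F:=\sum_xp_xa_x$, $\bar b:=\sum_xp_xb_x$, and
\begin{align*}
S&:=\sum_xp_x(a_x-F)^2=\frac12\sum_{x,x'}p_xp_{x'}(a_x-a_{x'})^2,\\
T&:=\sum_xp_x|b_x-\bar b|^2=\frac12\sum_{x,x'}p_xp_{x'}|b_x-b_{x'}|^2.
\end{align*}
Since $\sum_xp_x(f-a_x)^2=(f-F)^2+S$, it suffices to show that
\begin{equation}\label{eq:goal}
\min_{a\in\Aff}\int_K(F-a)^2\le CM^3\int_KS.
\end{equation}

\step1 We show that $\int_KD^2T\le CM^2\int_KS$. For $y$ in the interior of $K$, let $s(y):=D(y)/(2M)$. On $B_{s(y)}(y)$ we have $D\ge D(y)/2$, hence $|G-G(y)|\le1$. Given $x,x'$, the convex function $v_x+v_{x'}$ is at least its value at $y$ on some half of this ball. On that half, $p_xp_{x'}\ge e^{-2}p_x(y)p_{x'}(y)$.

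By scaling, the integral of $a^2$ over a half-ball of radius $s$ is at least $\kappa s^{d+2}|\nabla a|^2$ for all $a\in\Aff$. We apply this to $a_x-a_{x'}$ and sum over $x,x'$:
\[
s(y)^2T(y)\le Cs(y)^{-d}\int_{B_{s(y)}(y)}S(z)\,dz.
\]
If $|z-y|\le s(y)$, then $\frac23s(z)\le s(y)\le2s(z)$. Thus $\int_Ks(y)^{-d}\mathbf 1_{\{|z-y|\le s(y)\}}dy\le C$ for each $z$. Integration in $y$ proves the claim.

\step2 We show that $\int_KD^2|\bar b-\beta|^2\le eM\int_KD^2T$ for some $\beta\in\R^d$. Fix a coordinate $l$. The function $G_t(y):=\ln\sum_xe^{v_x(y)+tb_{x,l}}$ is jointly convex in $(t,y)$, so $D^2e^{-G_t/M}$ is log-concave on $\R\times K$. Pr\'ekopa's theorem \cite{Pr} states that marginals of log-concave functions are log-concave. Hence
\[
t\longmapsto\ln\int_KD^2e^{-G_t/M}\,dy
\]
is concave. Let $\pi$ be the probability measure proportional to $D^2e^{-G/M}dy$. The second derivative at $t=0$ is
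\[
M^{-2}\,\mathrm{Var}_\pi(\bar b_l)-M^{-1}\pi\Big[\sum_xp_x(b_{x,l}-\bar b_l)^2\Big]\le0.
\]
We sum over $l$, take $\beta:=\pi[\bar b]$, and use $e^{-1}\le e^{-G/M}\le1$.

\step3 We show that $D^2|\nabla F-\bar b|^2\le CM^2S$. For $|u|\le D(y)$, convexity of the $v_x$ gives
\[
\sum_xp_x(y)e^{\nabla v_x(y)\cdot u}\le e^{G(y+u)-G(y)}\le e^M.
\]
By Jensen's inequality, $\sum_xp_xe^{\nabla v_x\cdot u/M}\le e$. We take $u$ of length $D(y)$ along each axis, in both directions, and use $t^2\le e^t+e^{-t}$. This gives $D^2\sum_xp_x|\nabla v_x|^2\le2edM^2$. Now $\nabla F-\bar b=\sum_xp_x(a_x-F)\nabla v_x$, and the claim follows from the Cauchy--Schwarz inequality.

\step4 By Steps 1 to 3, $U(y):=F(y)-\beta\cdot y$ satisfies $\int_KD^2|\nabla U|^2\le CM^3\int_KS$. So \eqref{eq:goal} follows from the weighted Poincar\'e inequality
\[
\min_{t\in\R}\int_K(U-t)^2\le C\int_KD^2|\nabla U|^2.
\]
This inequality is known, see Boas \& Straube \cite{BS}. We check that its constant depends only on $d$. Assume that $U$ has mean zero on $B_{1/2}$. There $D\ge1/2$, and the usual Poincar\'e inequality bounds $\int_{B_{1/2}}U^2$.

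The ray from $0$ in a unit direction $\omega$ leaves $K$ at a radius $R\in[1,d]$. Concavity gives $D(r\omega)\ge(R-r)/d$. For $r_0\in[1/4,1/2]$, let $u(r):=U(r\omega)-U(r_0\omega)$. Integration by parts gives $\int_{r_0}^Ru^2=2\int_{r_0}^R(R-r)uu'$, whence
\[
\int_{r_0}^Ru^2\,dr\le4\int_{r_0}^R(R-r)^2u'^2\,dr\le4d^2\int_{r_0}^R\big(D^2|\nabla U|^2\big)(r\omega)\,dr.
\]
We average in $r_0$ and integrate in $\omega$. The Jacobian $r^{d-1}$ is bounded above and below on $[1/4,d]$, so $\int_{K\setminus B_{1/2}}U^2\le C\int_{B_{1/2}}U^2+C\int_KD^2|\nabla U|^2$. This completes the proof.
\end{proof}

\subsection{Lower bound on the eigenvalues}\label{sub:spectrum}

We first record a consequence of Assumption \ref{ass} (i). If $Q\subset\Lambda$ is a cube of side at least $3\eps$, containing any part of its boundary, then
\begin{equation}\label{eq:norms}
\kappa|Q|\sup_Qa^2\le\int_Qa^2\,d\nu\le C|Q|\sup_Qa^2\qquad\mbox{for all }a\in\Aff.
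\end{equation}
Indeed, if $Q$ is split into $3^d$ congruent cubes, then $|a|\ge\frac13\sup_Q|a|$ on one of the corner cubes. The same bounds hold for the Lebesgue measure.

\begin{proof}[Proof of Theorem \ref{thm:spectrum}]
Let $v_x$ and $G$ be given by Proposition \ref{prop:dual}.

\step1 We build a convex partition on whose cells $G$ is nearly affine. The function $g:=\eps G$ is convex with $|\nabla g|\le C$. Choose a maximal family of points $y_i\in\Lambda$ such that the vectors $y_i+\nabla g(y_i)$ are $r$-separated. It has at most $Cr^{-d}$ elements. Let $\ell_i$ be the tangent affine function of $g$ at $y_i$. By maximality, for each $y\in\Lambda$ there is $i$ such that
\begin{align*}
0\le g(y)-\ell_i(y)&\le(\nabla g(y)-\nabla g(y_i))\cdot(y-y_i)\\
&\le\tfrac14|y+\nabla g(y)-y_i-\nabla g(y_i)|^2\le r^2.
\end{align*}
The sets $K_i:=\{y\in\Lambda:\ell_i(y)=\max_l\ell_l(y)\}$ are convex. After removing repetitions and sets with empty interior, they partition $\Lambda$ up to a Lebesgue null set. On $K_i$ we have $0\le G-\ell_i/\eps\le M:=r^2/\eps$, and $M\ge1$.

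\step2 We pass from $\nu$ to the Lebesgue measure. Partition $\Lambda$ into congruent cubes $Q$ of side between $3\eps$ and $6\eps$. Let $\mathcal V$ be the space of functions that are affine on each $Q$. By \eqref{eq:norms}, the norms of $L^2(\nu)$ and $L^2(dy)$ are equivalent on $\mathcal V$, cube by cube. Let $L$ and $L'$ be the orthogonal projections onto $\mathcal V$ in $L^2(\nu)$ and in $L^2(dy)$ respectively.

Since $|\nabla\ln p_x|\le C/\eps$, we have $\sup_Qp_x\le C\inf_Qp_x$. For $f\in L^2(\nu)$ and $a_x:=\Pi_xf$, it follows that
\[
\int_Q(f-a_x)^2p_x\,d\nu\ge\kappa\Big(\sup_Qp_x\Big)\Big(\int_Q(f-Lf)^2d\nu+\int_Q(Lf-a_x)^2d\nu\Big).
\]
Summing over $x$ and $Q$, and using $\sum_xp_x=1$, we get
\begin{equation}\label{eq:transfer}
\|f-Lf\|^2+\sum_x\int_\Lambda(Lf-a_x)^2p_x\,dy\le C\Ec(f).
\end{equation}

\step3 Let $W_r$ be the image under $L'$ of the space of functions that are affine on each $K_i$. Its dimension is at most $C_1r^{-d}$ for some constant $C_1$. By Lemma \ref{lem:cubic} on each $K_i$ and by \eqref{eq:transfer}, some function $w$ that is affine on each $K_i$ satisfies $\int_\Lambda(Lf-w)^2dy\le CM^3\Ec(f)$. Now $Lf-L'w=L'(Lf-w)$ belongs to $\mathcal V$, so $\|Lf-L'w\|^2\le CM^3\Ec(f)$. Together with \eqref{eq:transfer}, this proves (i).

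\step4 The same argument applies to the single cell $K=\Lambda$, with $M=C/\eps$. It gives $\dist(f,\Aff)^2\le C\eps^{-3}\Ec(f)$, that is, $\lambda_1\ge\kappa\eps^3$. This proves (ii) for $j\le2C_1$.

For $j>2C_1$, take $r:=\max(\sqrt\eps,(2C_1/j)^{1/d})$. Then $\dim W_r<j$, so the span of the eigenvectors for $\lambda_1,\dots,\lambda_j$ contains a unit vector $f\perp W_r$. By (i), $\lambda_j\ge\Ec(f)\ge\kappa(\eps/r^2)^3$, which gives (ii).
\end{proof}

\subsection{Prescribing small eigenvalues}\label{sub:inverse}

We construct the optimal coupling first and then read off $\mu$. One large atom of $\mu$ will serve almost all of $\nu$ outside a family of small boxes. Each box will have its own $4d$ atoms and will carry one adjustable eigenvalue.

For $\zeta\in\R^d$, let $\Phi_1(\zeta):=|\zeta|_\infty$ and $\Phi_2(\zeta):=\max(1,|\zeta|_\infty)$. Set
\[
\Phi:=\Phi_1+\Phi_2,\qquad\Theta:=\Phi_2-\Phi_1=(1-|\zeta|_\infty)_+.
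\]
Then $\Phi$ is the maximum of the family $\Ac:=\{1\pm\zeta_l,\ \pm2\zeta_l:1\le l\le d\}$. These $4d$ affine functions have gradients at mutual distance at least $1$. Each $\alpha\in\Ac$ is a sum of two affine functions $\alpha_1\le\Phi_1$ and $\alpha_2\le\Phi_2$, so
\begin{equation}\label{eq:tent}
|\Theta-(\alpha_2-\alpha_1)|=|(\Phi_2-\alpha_2)-(\Phi_1-\alpha_1)|\le\Phi-\alpha.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:inverse}]
Constants in this proof depend only on $d$. Repeat each of the $m$ numbers $d+2$ times, and denote the longer list again by $(t_i)$.

\step1 We place the boxes. Let $C_0\ge d+8$ be a constant to be fixed in Step 2, and set
\[
M_i:=C_0\max\Big(t_i^{-1/3},\ln\frac1\eps\Big),\qquad r_i:=\sqrt{\eps M_i}.
\]
By \eqref{eq:budget}, the sum $\sum_i(12dr_i)^d$ is as small as we wish, provided $\kappa_0$ is small in terms of $C_0$ and $d$. We can therefore find disjoint open cubes
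\[
U_i=z_i+(-6dr_i,6dr_i)^d\subset[1/4,1/2]^d.
\]
To do so, round the sides up to powers of $2$ and assign dyadic subcubes in order of decreasing size.

For parameters $s_i\ge0$ and $\alpha\in\Ac$, define
\[
w_{i,\alpha}(y):=\exp\Big(M_i\big[d+\alpha(\zeta)-\tfrac12|\zeta|^2\big]-s_i\Big),\qquad\zeta:=\frac{y-z_i}{r_i}.
\]
Outside $U_i$ we have $|\zeta|\ge6d$ and $\alpha(\zeta)\le2|\zeta|$, so the bracket is at most $-1$. Hence
\begin{equation}\label{eq:outside}
w_{i,\alpha}\le e^{-s_i}\eps^{C_0}\qquad\mbox{on }\Lambda\setminus U_i.
\end{equation}

\step2 We tune each box in isolation. On $U_i$ let $q_{i,0}:=(1+\sum_\alpha w_{i,\alpha})^{-1}$ and $q_{i,\alpha}:=w_{i,\alpha}q_{i,0}$. Consider the quadratic form
\[
\Ec_i(f):=\int_{U_i}f^2q_{i,0}\,d\nu+\sum_{\alpha\in\Ac}\min_{a\in\Aff}\int_{U_i}(f-a)^2q_{i,\alpha}\,d\nu.
\]
Its operator on $L^2(U_i,\nu)$ is the identity minus a nonnegative operator of finite rank. Let $\omega_i(s_i)$ be its smallest eigenvalue. Changing $s_i$ by $s$ multiplies all the weights by factors between $e^{-|s|}$ and $e^{|s|}$, so $\omega_i$ is continuous. As $s_i\to\infty$, we have $q_{i,0}\to1$ uniformly, so $\omega_i(s_i)\to1$.

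We claim that $\omega_i(0)\le C_2M_i^{-3}$, with $C_2$ independent of $C_0$. Take $s_i=0$ and $f(y):=\Theta(\zeta)$, so that $\|f\|^2\ge\kappa r_i^d$. On the support of $f$ we have $d+\Phi-\frac12|\zeta|^2\ge1$, hence $q_{i,0}\le e^{-M_i}$. We also have $q_{i,\alpha}\le e^{-M_i(\Phi-\alpha)}$. By \eqref{eq:tent} and $\Phi=\max\Ac$,
\[
\Ec_i(f)\le Cr_i^de^{-M_i}+\sum_{\alpha\ne\beta}\int_{U_i}(\beta-\alpha)^2e^{-M_i|\beta-\alpha|}\,d\nu,
\]
where $\alpha,\beta\in\Ac$ are evaluated at $\zeta$. For an integer $l\ge0$, the set $\{l\le M_i|\beta-\alpha|<l+1\}$ lies in two slabs of width at most $r_i/M_i=\eps/r_i$. Its intersection with $U_i$ is covered by $CM_i^{d-1}$ cubes of side $r_i/M_i\ge\eps$, so it has $\nu$-measure at most $Cr_i^d/M_i$. Consequently
\[
\Ec_i(f)\le Cr_i^de^{-M_i}+Cr_i^dM_i^{-3}\sum_{l\ge0}(l+1)^2e^{-l}\le Cr_i^dM_i^{-3},
\]
which proves the claim.

We fix $C_0\ge\max(d+8,C_2^{1/3})$. Then $\omega_i(0)\le t_i<1$, and we choose $s_i$ such that $\omega_i(s_i)=t_i$.

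\step3 We assemble the boxes. On $\Lambda$ let
\[
p_0:=\Big(1+\sum_{i,\alpha}w_{i,\alpha}\Big)^{-1},\qquad p_{i,\alpha}:=w_{i,\alpha}p_0,\qquad\sigma:=\eps^5.
\]
There are at most $C\eps^{-d/2}$ boxes. By \eqref{eq:outside}, for every $y\in\Lambda$,
\begin{equation}\label{eq:foreign}
\sum_{i:\,y\notin U_i}\sum_\alpha w_{i,\alpha}(y)\le\sigma.
\end{equation}
Thus $p_0\ge1-\sigma$ outside the boxes, while on $U_i$
\begin{equation}\label{eq:compare}
(1-\sigma)q_{i,0}\le p_0\le q_{i,0},\qquad(1-\sigma)q_{i,\alpha}\le p_{i,\alpha}\le q_{i,\alpha}.
\end{equation}

We also need the tail estimate
\begin{equation}\label{eq:tail}
\int_{\Lambda\setminus U_i}a^2p_{i,\alpha}\,d\nu\le\sigma\int_{U_i}a^2p_{i,\alpha}\,d\nu\qquad\mbox{for all }a\in\Aff.
\end{equation}
To prove it, consider the point where $\zeta=\nabla\alpha/|\nabla\alpha|$. There $\alpha=\Phi=2$. So $w_{i,\alpha}$ is the largest of the $4d$ weights of the box and is at least $e^{-s_i}$, whence $q_{i,\alpha}\ge e^{-s_i}/(4d+1)$. Since $\ln q_{i,\alpha}$ is $C/\eps$-Lipschitz, we have $p_{i,\alpha}\ge\kappa e^{-s_i}$ on the cube $Q\subset U_i$ of side $3\eps$ centered at this point. By \eqref{eq:norms},
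\[
\int_{U_i}a^2p_{i,\alpha}\,d\nu\ge\kappa e^{-s_i}\eps^d\sup_Qa^2\ge\kappa e^{-s_i}\eps^{d+2}\sup_\Lambda a^2.
\]
By \eqref{eq:outside}, the left side of \eqref{eq:tail} is at most $e^{-s_i}\eps^{d+8}\sup_\Lambda a^2$. This proves \eqref{eq:tail}.

\step4 We define the first marginal. Let $x_0$ and $x_{i,\alpha}$ be the barycenters of $p_0\nu$ and $p_{i,\alpha}\nu$, and let
\[
\mu:=\nu[p_0]\,\delta_{x_0}+\sum_{i,\alpha}\nu[p_{i,\alpha}]\,\delta_{x_{i,\alpha}}.
\]
By \eqref{eq:tail} with $a=1$, the point $x_{i,\alpha}$ is within $C\sigma$ of $U_i$, so it lies in $[1/5,3/5]^d$. The measure $\nu$ is centered and $\nu[1-p_0]\le\nu(\bigcup_iU_i)+\sigma$. Hence $|x_0|\le1/8$ if $\kappa_0$ is small. It follows that $c_*(x_0,\cdot)=0$ and $c_*(x_{i,\alpha},y)=-\frac12|y|^2$. On the other hand,
\[
\eps\ln w_{i,\alpha}(y)=-\tfrac12|y|^2+\xi_{i,\alpha}\cdot y+\mbox{constant},\qquad\xi_{i,\alpha}:=z_i+r_i\nabla\alpha\in U_i.
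\]
The vectors $\xi_{i,\alpha}$ are distinct. So any two of the measures $p_{i,\alpha}\nu$ differ, up to normalization, by a factor $e^{\xi\cdot y}$ with $\xi\ne0$. Such a factor strictly increases the mean of $\xi\cdot y$, because $\nu$ is not carried by a hyperplane. The atoms of $\mu$ are therefore distinct.

Conditions \eqref{eq:foc} now hold with $w_0:=1$. Our weights thus describe the entropic optimizer for $(\mu,\nu,c_*)$.

\step5 We verify Assumption \ref{ass}. Only (ii) needs an argument. We show that for a small constant $\delta_0\le4^{-d}$ and all convex $g:\R^d\to\R$,
\begin{equation}\label{eq:dilate}
\int g\Big(\frac x{1-\delta_0}\Big)\mu(dx)\le\nu[g].
\end{equation}
Both measures are centered, so we may subtract an affine function and assume $g\ge0=g(x_0)$. The maximum $\Gamma$ of $g$ on $\frac34\Lambda$ is attained at a vertex $v$. Let $Q$ be the cube with opposite vertices $v$ and $\frac43v$. For $y\in Q$ we have $2v-y\in\frac34\Lambda$, hence $g(y)\ge2g(v)-g(2v-y)\ge\Gamma$. Moreover $p_0\ge1/2$ on $Q$. Jensen's inequality for the atoms $x_{i,\alpha}$ gives
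\[
\nu[g]-\mu[g]\ge\int gp_0\,d\nu\ge\kappa\Gamma.
\]
Now $\mu$ is carried by $\frac35\Lambda$, and $g$ is $C\Gamma$-Lipschitz on $\frac23\Lambda$. For small $\delta_0$ the left side of \eqref{eq:dilate} is thus at most $\mu[g]+C\delta_0\Gamma\le\nu[g]$.

By \eqref{eq:dilate} and Strassen's theorem, there is a coupling $\P_1$ of $\mu$ and $\nu$ whose kernel at $x$ has mean $x/(1-\delta_0)$. Then $\delta_0\mu\otimes\nu+(1-\delta_0)\P_1\in\Mc(\mu,\nu)$, as required.

\step6 We locate the eigenvalues. Let $H'$ and $H^\oplus$ be the operators of the forms
\begin{align*}
\Ec'(f)&:=\int_\Lambda f^2p_0\,d\nu+\sum_{i,\alpha}\min_{a\in\Aff}\int_\Lambda(f-a)^2p_{i,\alpha}\,d\nu,\\
\Ec^\oplus(f)&:=\int_{\Lambda\setminus\bigcup_iU_i}f^2\,d\nu+\sum_i\Ec_i(f).
\end{align*}
Then $H=H'-R$, where $R:=p_0\Pi_{x_0}$ has rank $d+1$.

By \eqref{eq:compare} and the bound on $p_0$ outside the boxes, $\Ec'(f)\ge(1-\sigma)\Ec^\oplus(f)\ge\Ec^\oplus(f)-\sigma\|f\|^2$. For the opposite bound, let $a_{i,\alpha}$ be the minimizers in $\Ec_i(f)$. They are orthogonal projections, so $\int_{U_i}a_{i,\alpha}^2q_{i,\alpha}\,d\nu\le\int_{U_i}f^2q_{i,\alpha}\,d\nu$. We insert them in $\Ec'(f)$ and use \eqref{eq:foreign}, \eqref{eq:compare} and \eqref{eq:tail}:
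\[
\Ec'(f)\le\Ec^\oplus(f)+2\sum_{i,\alpha}\int_{\Lambda\setminus U_i}(f^2+a_{i,\alpha}^2)p_{i,\alpha}\,d\nu\le\Ec^\oplus(f)+4\sigma\|f\|^2.
\]
Therefore $H-(H^\oplus-R)$ has operator norm at most $4\sigma\le\eps^4$.

Each of the $m$ original numbers has $d+2$ boxes of its own. By Step 2, these boxes support a $(d+2)$-dimensional space of eigenvectors of $H^\oplus$ for that number. This space contains a nonzero vector in the kernel of $R$. The $m$ vectors so obtained have disjoint supports. Hence the original list occurs, with multiplicities, in the spectrum of $H^\oplus-R$.

Both $H$ and $H^\oplus-R$ are self-adjoint and equal to the identity on the orthogonal complement of a common finite-dimensional space. By Weyl's inequality, their ordered eigenvalues differ by at most $\eps^4$. Finally \eqref{eq:budget} implies $t_i\ge\eps^3$, so the matching eigenvalues of $H$ are nonzero.
\end{proof}

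\subsection{Iteration counts}\label{sub:cg}

\begin{proof}[Proof of Theorem \ref{thm:cg}]
(i) By Theorem \ref{thm:spectrum}, all $\lambda_j$ lie in $[\kappa\eps^3,1]$. The Chebyshev polynomial of degree $n$ for this interval, normalized to equal $1$ at $0$, is bounded on it by $2\exp(-2n\sqrt{\kappa\eps^3})$. This gives the second bound.

For the first bound, let $n:=\lceil\eps^{-d/2}\rceil$. There is nothing to prove if $H$ has at most $n$ nonzero eigenvalues. Otherwise, Theorem \ref{thm:spectrum} gives $\lambda_j\ge\kappa(j/n)^{6/d}$ for $j\le n$ and $\lambda_j\ge\kappa$ for $j>n$. The polynomial
\[
q(t):=(1-t)^l\prod_{j=1}^n\Big(1-\frac t{\lambda_j}\Big)
\]
vanishes at $\lambda_1,\dots,\lambda_n$. On $[\kappa,1]$ it satisfies
\[
|q|\le e^{-\kappa l}\prod_{j=1}^n\lambda_j^{-1}\le e^{-\kappa l}\kappa^{-n}\Big(\frac{n^n}{n!}\Big)^{6/d}\le e^{Cn-\kappa l}.
\]
This is at most $\tau$ for some integer $l\le C(n+\ln\frac1\tau)$.

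\medskip
(ii) Let $m:=\lfloor\kappa_1n_\eps\rfloor$, where $\kappa_1$ is a small constant, and let
\[
t_i:=\frac12\sin^2\frac{i\pi}{2(m+1)},\qquad1\le i\le m.
\]
We have $t_i\ge\frac12(i/(m+1))^2$ and $\frac12-t_i\ge\frac12(m+1)^{-2}$. The left side of \eqref{eq:budget} is therefore at most
\[
m\Big(\ln\frac1\eps\Big)^{d/2}+C\sum_{i=1}^m(m/i)^{d/3}.
\]
The last sum is $O(m)$ if $d\le2$, $O(m\ln m)$ if $d=3$, and $O(m^{d/3})$ if $d\ge4$. In each case \eqref{eq:budget} holds when $\kappa_1$ and $\eps_0$ are small. Theorem \ref{thm:inverse} provides $\mu$ and eigenvalues $\tilde t_i$ with $|\tilde t_i-t_i|\le\eps^4$. We only use the weaker bound
\begin{equation}\label{eq:tolerance}
|\tilde t_i-t_i|\le\tfrac14(m+1)^{-2},
\end{equation}
which implies $\tilde t_i\in(0,1/2)$.

Let $q$ have degree $n\le m/10$ and $q(0)=1$, and let $q_{\max}\ge1$ be the maximum of $|q|$ on $[0,1/2]$. The function $\vartheta\mapsto q(\frac12\sin^2\frac\vartheta2)$ is a trigonometric polynomial of degree $n$. By Bernstein's inequality, its derivative is bounded by $nq_{\max}$. Every $\vartheta\in[0,\pi]$ is within $\pi/(m+1)$ of a point $i\pi/(m+1)$ with $1\le i\le m$. Hence $\max_i|q(t_i)|\ge(1-\pi/10)q_{\max}$.

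By Markov's inequality, $|q'|\le4n^2q_{\max}$ on $[0,1/2]$. With \eqref{eq:tolerance} this gives $|q(\tilde t_i)-q(t_i)|\le q_{\max}/100$. Therefore
\begin{equation}\label{eq:twothirds}
\max_i|q(\tilde t_i)|\ge1-\frac\pi{10}-\frac1{100}>\frac23,
\end{equation}
and $k_\eps(1/2)>m/10$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:jacobi}]
(i) We have $\diag(A)^{-1}A=J^{-1}H$, where $J$ is diagonal with entries $J_y:=\Ec(\mathbf 1_{\{y\}})/\nu_y$ and $\nu_y:=\nu(\{y\})$. By \eqref{eq:form},
\[
1-J_y=\sum_xp_x(y)\sup_{a\in\Aff\setminus\{0\}}\frac{\nu_y\,p_x(y)\,a(y)^2}{\int a^2p_x\,d\nu}.
\]
Restrict the integral to a cube of side $3\eps$ in $\Lambda$ that contains $y$. By \eqref{eq:norms} and $|\nabla\ln p_x|\le C/\eps$, it is at least $\kappa\eps^dp_x(y)a(y)^2$. As $\nu_y\le\eps^{2d}$, we get $1-C\eps^d\le J_y\le1$.

By the min-max principle, the ordered eigenvalues of $J^{-1}H$ equal those of $H$ up to factors in $[1,1+C\eps^d]$. Rescaling the spectrum does not change $k_\eps$, so the proof of the upper bound applies to $\frac12J^{-1}H$. In the proof of the lower bound, $\eps^dm^2\to0$ in every dimension. Hence \eqref{eq:tolerance} and \eqref{eq:twothirds} still hold for the perturbed eigenvalues.

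\medskip
(ii) The function $\widetilde V_\eps$ is smooth by the implicit function theorem, because the Hessian of $V_\eps$ in $(\varphi,h)$ is positive definite. Near $\psi_\eps$, let
\[
P(\psi):=\diag\big(D^2\widetilde V_\eps(\psi)\big)^{-1/2},\qquad\widehat A(\psi):=P(\psi)D^2\widetilde V_\eps(\psi)P(\psi).
\]
Preconditioned conjugate gradients form a Krylov method for $\widehat A(\psi)$ with right-hand side $P(\psi)\nabla\widetilde V_\eps(\psi)$.

Let $n:=\lfloor m/10\rfloor$ and $\widehat A:=\widehat A(\psi_\eps)$, which is similar to $J^{-1}H$. By \eqref{eq:minimax} and \eqref{eq:twothirds}, some $b\ne0$ in the range of $\widehat A$ is at distance at least $\frac23|b|$ from the span of $\widehat Ab,\dots,\widehat A^nb$. These $n$ vectors are linearly independent: otherwise $b$ would involve fewer than $n$ distinct eigenvalues, and the distance would be zero. The distance is therefore continuous at $(\widehat A,b)$.

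Choose $f$ with $P(\psi_\eps)Af=b$, and let $\psi^t:=\psi_\eps+tf$. As $t\to0$,
\[
\widehat A(\psi^t)\to\widehat A,\qquad t^{-1}P(\psi^t)\nabla\widetilde V_\eps(\psi^t)\to b.
\]
For small $t\ne0$, the relative residual of the preconditioned system at $\psi^t$ thus exceeds $3/5$ during the first $n$ iterations. Since $\nu$ is uniform, the diagonal entries of $P(\psi^t)$ agree up to a factor $1+C\eps^d$. So the relative residual of the original system exceeds $1/2$.
\end{proof}

\end{document}
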